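\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\ntr}{n_{\rm tr}}
\newcommand{\ncal}{n_{\rm cal}}
\newcommand{\Dtr}{\mathcal{D}_{\rm tr}}
\newcommand{\Dcal}{\mathcal{D}_{\rm cal}}
\newcommand{\Lmax}{\bar{L}}
\newcommand{\Rmax}{\bar{R}}
\newcommand{\Wmax}{\bar{W}}
\newcommand{\lw}{\lambda^{\rm W\text{-}CRC}}
\newcommand{\Lw}{\Lambda^{\rm W\text{-}CRC}(\Dtr)}
\newcommand{\Lhat}{\hat{\mathcal{L}}_Q}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{An Elementary Proof of the Inefficiency Bound for Weighted Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted conformal risk control (W-CRC) produces prediction sets that meet a target risk under covariate shift. Zecchin, Hellstr\"om, Park, Shamai, and Simeone bounded the expected size of these sets in terms of the training risk of the base predictor. Their proof invokes Hoeffding's inequality to obtain a bound in terms of the unknown test risk, and then converts it into the desired one. We give a direct proof, with the same constants, that needs neither the intermediate bound nor a quoted concentration inequality. Padding all calibration weights to a common value turns the weighted risk into a plain average, which is controlled by the AM--GM inequality and Markov's inequality. The same lines yield a sharper, relative-entropy exponent. Two examples show that the theorem itself implies Hoeffding's inequality for i.i.d.\ variables, and settle which input distribution must be used to define the size of a score.
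\end{abstract}

\section{Introduction}

A prediction set is useful only if it is both reliable and small. Both properties are at stake under \emph{covariate shift}, that is, when the distribution of the inputs changes after deployment while the mechanism that generates the labels does not. In radio localization, for instance, the base stations that are active at test time may differ from those that were active during data collection. A region that covers the whole network still contains the user, but it is of no help in finding them \cite{zecchin2025}.

\emph{Weighted conformal risk control} (W-CRC) secures reliability by reweighting held-out losses with a likelihood ratio \cite{tibshirani2019,angelopoulos2024}. The size of the resulting sets was addressed by Zecchin \emph{et al.}\ \cite[Theorem~1]{zecchin2025}, who bounded its expectation in terms of the training risk, the sample sizes, and the largest likelihood ratio. Our aim is to prove their theorem with as little machinery as possible.

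Without shift, Dhillon \emph{et al.}\ \cite{dhillon2024} wrote the expected size of a conformal set as an integral of the tail of its threshold, and \cite{zecchin2024} bounded this integral, for the miscoverage loss, with a relative-entropy exponent. Under shift, Li \cite{li2026} identifies sets of minimal expected size, and Pournaderi \cite{pournaderi2026} bounds training-conditional coverage by applying one concentration inequality at a population quantile. Neither result is a bound on set size in terms of the training risk. The only earlier proof of the theorem that we know of is the one in \cite[Appendix~C]{zecchin2025}.

Our ingredients have clear precedents. We keep the label-by-label viewpoint of \cite{dhillon2024,zecchin2025}. Our padded losses are affine images of the summands used in \cite{zecchin2025}, and can be seen as an averaged form of the rejection sampling in \cite{park2022}. The AM--GM step is Hoeffding's convexity argument \cite[Theorem~1]{hoeffding1963}, written as a product of bets as in \cite{waudby2024}. The contribution is to combine them so that the theorem follows in a single pass.

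In this paper, we recall the setting (Section~II), state the bound and compare the two proofs (Section~III), and work out two examples (Section~IV). The complete proof is in the Appendix, and it does not depend on the examples.

\section{Problem Definition}

\subsection{Setting}

We adopt the model of \cite{zecchin2025}. The available data are i.i.d.\ pairs in $\mathcal{X}\times\mathcal{Y}$ with distribution $P_XP_{Y|X}$. The test pair $(X,Y)$ is independent of them and has distribution $P'_XP_{Y|X}$. The likelihood ratio is $w={\rm d}P'_X/{\rm d}P_X$, and we allow $w\equiv1$. The size of a set $\Gamma\subseteq\mathcal{Y}$ is its measure $|\Gamma|$, where $0<|\mathcal{Y}|<\infty$, and its loss on a label $y$ is $\mathcal{L}(\Gamma,y)$. All maps are taken to be measurable.

\begin{assumption}[Bounded, non-increasing loss]\label{ass:loss}
The loss takes values in $[0,\Lmax]$, with $0<\Lmax<\infty$. It satisfies $\mathcal{L}(\Gamma,y)\le\mathcal{L}(\Gamma',y)$ whenever $\Gamma'\subseteq\Gamma$, and $\mathcal{L}(\mathcal{Y},y)=0$.
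\end{assumption}

\subsection{Training}

The data are split into a calibration set $\Dcal=\{(X_i,Y_i)\}_{i=1}^{\ncal}$ and a training set $\Dtr$ of size $\ntr$. Training returns a distribution $Q(\cdot|\Dtr)$ on the parameters of a point predictor $f_\theta$. Given $\Dtr$, the parameters $\theta_1,\dots,\theta_{\ncal}$ used for calibration and the parameter $\theta$ used for testing are i.i.d.\ draws from $Q(\cdot|\Dtr)$, independent of $\Dcal$ and of $(X,Y)$.

\subsection{Weighted Conformal Risk Control}

A \emph{non-conformity (NC) score} $R$ with values in $[0,\Rmax]$ defines the nested sets
\begin{equation}
\Gamma_\theta(x,r)=\{y\in\mathcal{Y}:R(f_\theta(x),y)\le r\}
\end{equation}
and the calibration losses $L_i(r)=\mathcal{L}(\Gamma_{\theta_i}(X_i,r),Y_i)$. Let $W_i=w(X_i)$. For a target risk $\alpha\in[0,\Lmax]$, W-CRC selects the threshold
\begin{equation}\label{eq:threshold}
\lw(x)=\inf\bigg\{r:\frac{\sum_iW_iL_i(r)+w(x)\Lmax}{\sum_iW_i+w(x)}\le\alpha\bigg\}.
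\end{equation}
The index $i$ always runs from $1$ to $\ncal$. Thresholds range over $[0,\Rmax]$, and $\inf\emptyset=\Rmax$, which gives the full label set. Since $w(X)>0$ almost surely, only inputs with $w(x)>0$ need to be considered. The \emph{inefficiency} of W-CRC is
\begin{equation}
\Lw=\E\big[\,|\Gamma_\theta(X,\lw(X))|\;\big|\;\Dtr\big].
\end{equation}

\section{Inefficiency Bound for W-CRC}

\subsection{Generalization of the Base Predictor}

The training risk and the test risk at threshold $r$ are
\begin{align}
\Lhat(r|\Dtr)&=\frac{1}{\ntr}\sum_{(x,y)\in\Dtr}\E[\mathcal{L}(\Gamma_\theta(x,r),y)\,|\,\Dtr],\\
\mathcal{L}_Q(r)&=\E[\mathcal{L}(\Gamma_\theta(X,r),Y)\,|\,\Dtr].
\end{align}
By Assumption~\ref{ass:loss}, both are non-increasing in $r$. The two remaining hypotheses of \cite{zecchin2025} are as follows.

\begin{assumption}[Bounded likelihood ratio]\label{ass:ratio}
We have $w(x)\le\Wmax<\infty$ for every $x\in\mathcal{X}$.
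\end{assumption}

\begin{assumption}[Generalization]\label{ass:gen}
For each $\delta\in(0,1)$, the event
\begin{equation}\label{eq:gen}
\sup_r\big|\Lhat(r|\Dtr)-\mathcal{L}_Q(r)\big|\le\varepsilon
\end{equation}
has probability at least $1-\delta$ over $\Dtr$, where
\begin{equation}
\varepsilon=\frac{\beta(\delta,\ntr)}{\sqrt{\ntr}}+\Lmax\sqrt{\log\Wmax}
\end{equation}
for some function $\beta(\delta,\ntr)=O(\log\ntr)$.
\end{assumption}

\subsection{Size of the NC Score}

Let $U$ be uniform on $\mathcal{Y}$ and independent of everything else, and let
\begin{equation}
S=R(f_\theta(X),U)
\end{equation}
be its score. The \emph{size of the NC score}, $\gamma(r)$, is the density of $S$ given $\Dtr$. As in \cite{zecchin2025}, this density is assumed to exist. The relative size of a set is the probability that it contains $U$, and so
\begin{equation}\label{eq:size}
\frac{\Lw}{|\mathcal{Y}|}=\Pr\big[S\le\lw(X)\;\big|\;\Dtr\big].
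\end{equation}

In this definition, each candidate label $y$ is scored against an input $X\sim P'_X$. This is the quantity introduced in \cite{dhillon2024}, normalized by $|\mathcal{Y}|$, and it is the one used in the proof in \cite[Appendix~C]{zecchin2025}. The text of \cite[Section~III-B]{zecchin2025} names $P'_{X|Y=y}$ instead. We treat this as a slip, since the bound would then be false (Section~\ref{sec:gamma}).

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem~1]{zecchin2025}}]\label{th:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:gen} hold, and define
\begin{equation}
g(r)=\alpha+\frac{\Wmax(\alpha-\Lmax)}{\ncal}-\varepsilon-\Lhat(r|\Dtr)
\end{equation}
and $\hat\lambda=\inf\{r:g(r)\ge0\}$. With probability at least $1-\delta$ over $\Dtr$,
\begin{multline}\label{eq:main}
\frac{\Lw}{|\mathcal{Y}|}\le\int_0^{\hat\lambda}\gamma(r)\,{\rm d}r\\
+\int_{\hat\lambda}^{\Rmax}\exp\Big(-\frac{2\ncal\,g(r)^2}{\Lmax^2\Wmax^2}\Big)\gamma(r)\,{\rm d}r.
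\end{multline}
\end{theorem}

The proof in the Appendix starts from one observation. Whether a weighted average exceeds $\alpha$ is unaffected by adding weight at the value $\alpha$. We may therefore pad every calibration weight up to $\Wmax$ with a dummy loss equal to $\alpha$, after which all calibration points count equally.

\subsection{Discussion}

We compare the proof with that of \cite{zecchin2025}, taking $\Lmax=1$.

\noindent$\bullet$ \emph{There is no intermediate bound.} The proof in \cite{zecchin2025} introduces a population threshold $\lambda^*$, derives a version of \eqref{eq:main} for the test risk, and then changes both the limits of integration and the exponent. Here, \eqref{eq:gen} is used once, to bound the mean of a single variable. The threshold $\lambda^*$, the population bound, and the comparison of the two bounds all disappear.

\noindent$\bullet$ \emph{No concentration inequality is quoted.} The form of Hoeffding's inequality invoked in \cite{zecchin2025} is usually derived from a sub-Gaussian estimate of a moment generating function, followed by an optimization. Here, the only expectation needed for the tail bound is that of an affine function of the padded loss, and the only calculus is the integral \eqref{eq:kl}.

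\noindent$\bullet$ \emph{The exponent improves at no cost.} Step~3 of the proof accepts any non-increasing tail bound. Hence the exponent in \eqref{eq:main} can be replaced by the relative entropy in \eqref{eq:tail}, which is the form obtained without shift in \cite{zecchin2024}. In particular, for $0<\alpha\le1/2$ we have $t(1-t)\le\alpha(1-\alpha)$ in \eqref{eq:kl}, so the constant $2$ in \eqref{eq:main} becomes $1/(2\alpha(1-\alpha))$. This is about $5.6$ at $\alpha=0.1$.

\noindent$\bullet$ \emph{Ties are covered.} The proof in \cite{zecchin2025} takes the weighted risk to be at least $\alpha$ at the score of every included label. This can fail when the score equals the threshold. Step~3 shows that such labels are harmless when $S$ has a density. If $S$ has atoms, the same step gives the bound $\E[h(S^-)|\Dtr]$, where $h(S^-)$ is the left limit of the function in \eqref{eq:h} and $h(0^-)=1$.

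\section{Examples}

Both examples use $\mathcal{X}=\mathcal{Y}=[0,1]$, a uniform test input, the single predictor $f(x)=x$, and the score $R(x,y)=(y-x)\bmod1$, with $\Lmax=\Rmax=1$. The set $\Gamma(x,r)$ then has length $r$, so that $\gamma\equiv1$.

\subsection{The Bound Implies Hoeffding's Inequality}

Let $w\equiv1$, and let $Y$ be independent of $X$, with an arbitrary distribution of mean $\mu<1$. Take the loss $\mathcal{L}(\Gamma,y)=y\,\mathbf{1}\{\Gamma\ne\mathcal{Y}\}$. Given $a\in(\mu,1)$, set $\alpha=(\ncal a+1)/(\ncal+1)$. Since $L_i(r)=Y_i$ for $r<1$, the threshold \eqref{eq:threshold} is $1$ if $\sum_iY_i>\ncal a$, and $0$ otherwise. The inefficiency is thus the probability of this event.

Chebyshev's inequality gives Assumption~\ref{ass:gen} with $\beta=1/\sqrt{\delta}$. For $\delta=1/3$, some training set satisfies both \eqref{eq:gen} and \eqref{eq:main}, and for that set $g(r)\ge a-\mu-2\varepsilon$ for all $r$. Letting $\ntr\to\infty$ in \eqref{eq:main} yields
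\begin{equation}
\Pr\Big[\sum\nolimits_iY_i>\ncal a\Big]\le e^{-2\ncal(a-\mu)^2}.
\end{equation}
This is Hoeffding's inequality for i.i.d.\ variables in $[0,1]$. Every proof of Theorem~\ref{th:main} must therefore either quote or establish a result at least this strong. In the Appendix, that work is done in Step~2.

\subsection{The Score Size Must Use the Marginal of the Input}\label{sec:gamma}

Let $Y=(X+N)\bmod1$, where $N$ is uniform on $[1/2,1)$ and independent of $X$. Take the loss $\mathbf{1}\{y\notin\Gamma\}$, the target $\alpha=1/2$, and any $P_X$ for which $\log\Wmax<1/16$. The score of the true label is $N$, so the risk is $\Pr[N>r]$ under both input distributions. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart1990} states that the uniform error of an empirical distribution function of $m$ i.i.d.\ samples exceeds $t$ with probability at most $2e^{-2mt^2}$. It gives Assumption~\ref{ass:gen} with $\beta=\sqrt{\log(2/\delta)/2}$.

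Let $\ntr,\ncal\to\infty$. By the law of large numbers, the threshold \eqref{eq:threshold} tends in probability to the median $3/4$ of $N$, so the inefficiency tends to $3/4$. Likewise, $\hat\lambda$ tends to $3/4+\frac12\sqrt{\log\Wmax}$.

At test time, $N$ is independent of $Y$. Defining $\gamma$ through $P'_{X|Y=y}$ would therefore give the density of $N$, which equals $2$ on $[1/2,1)$. The second integral in \eqref{eq:main} would vanish in the limit, and the right-hand side would tend in probability to $1/2+\sqrt{\log\Wmax}<3/4$. The bound fails under that definition.

\section{Conclusion}

We have derived the inefficiency bound of \cite{zecchin2025} from a padding of the weights, the AM--GM inequality, and Markov's inequality. The argument uses Assumption~\ref{ass:gen} only as a non-increasing upper bound on the test risk. Any better bound of this kind that depends only on the training set can be substituted in \eqref{eq:ap}, which suggests a way to reduce the penalty $\Lmax\sqrt{\log\Wmax}$ in future work.

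\appendix[Proof of Theorem~\ref{th:main}]

Dividing the loss, $\alpha$, and $\varepsilon$ by $\Lmax$ changes neither side of \eqref{eq:main}, so let $\Lmax=1$. Condition throughout on a training set that satisfies \eqref{eq:gen}, and put
\begin{equation}\label{eq:ap}
a=\alpha-\frac{1-\alpha}{\ncal},\quad
p(r)=\alpha+\frac{\Lhat(r|\Dtr)+\varepsilon-\alpha}{\Wmax},
\end{equation}
so that $a-p(r)=g(r)/\Wmax$.

\smallskip
\noindent\emph{Step 1: Pad the weights.}
Fix an input $x$ and a threshold $r$ with $p:=p(r)<a$. The padded losses
\begin{equation}
V_i=\frac{W_i}{\Wmax}\,L_i(r)+\Big(1-\frac{W_i}{\Wmax}\Big)\alpha
\end{equation}
are i.i.d.\ and lie in $[0,1]$. Since $w$ is the likelihood ratio, $\E[W_i]=1$ and $\E[W_iL_i(r)]=\mathcal{L}_Q(r)$, so \eqref{eq:gen} gives $\E[V_i]\le p$. If $\lw(x)>r$, then $r$ violates the inequality in \eqref{eq:threshold}, and hence
\begin{align}
0&<\sum\nolimits_iW_i(L_i(r)-\alpha)+\Wmax(1-\alpha)\nonumber\\
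&=\Wmax\Big(\sum\nolimits_iV_i-\ncal a\Big).\label{eq:event}
\end{align}
This event has probability zero if $p=0$ or $a=1$, so suppose that $0<p<a<1$.

\smallskip
\noindent\emph{Step 2: Apply AM--GM.}
Let $u=a/p$ and $v=(1-a)/(1-p)$, so that $u>v>0$. On the event \eqref{eq:event}, the weighted AM--GM inequality gives
\begin{equation*}
\prod_i\big(uV_i+v(1-V_i)\big)\ge\prod_iu^{V_i}v^{1-V_i}\ge\big(u^av^{1-a}\big)^{\ncal}.
\end{equation*}
The factors on the left are positive and independent, and each has mean at most $up+v(1-p)=1$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr[\lw(x)>r]\le e^{-\ncal\,d(a\|p)},
\end{equation}
where $d(a\|p)=a\log u+(1-a)\log v$ is the binary relative entropy. Since $t(1-t)\le1/4$,
\begin{equation}\label{eq:kl}
d(a\|p)=\int_p^a\frac{a-t}{t(1-t)}\,{\rm d}t\ge2(a-p)^2.
\end{equation}
Thus, for every $x$ and $r$,
\begin{equation}\label{eq:h}
\Pr[\lw(x)>r]\le h(r):=e^{-2\ncal\max\{g(r),0\}^2/\Wmax^2},
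\end{equation}
the case $p(r)\ge a$ being trivial because then $h(r)=1$.

\smallskip
\noindent\emph{Step 3: Average over the label.}
The triple $(X,\theta,U)$ is independent of the calibration data and models. Given this triple, \eqref{eq:h} bounds the probability that $S\le\lw(X)$ by $h(r)$ for every $r\in[0,S)$. Since $g$ is non-decreasing, $h$ is monotone and has at most countably many jumps. Since $S$ has a density, it is almost surely a positive continuity point of $h$. Letting $r\uparrow S$ and using \eqref{eq:size}, we obtain
\begin{equation}
\frac{\Lw}{|\mathcal{Y}|}\le\E[h(S)]=\int_0^{\Rmax}h(r)\gamma(r)\,{\rm d}r.
\end{equation}
This is \eqref{eq:main}, because $g<0$ below $\hat\lambda$ and $g\ge0$ above it.\hfill$\blacksquare$

\end{document}
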